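\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\def\bbeta{\boldsymbol\beta}
\def\btheta{\boldsymbol\theta}
\def\bpsi{\boldsymbol\psi}
\def\bx{\mathbf x}
\def\bX{\mathbf X}
\def\by{\mathbf y}
\def\bt{\mathbf t}
\def\bv{\mathbf v}
\def\bz{\mathbf z}
\def\bc{\mathbf c}
\def\be{\mathbf e}
\def\cB{\mathcal B}
\def\cX{\mathcal X}
\def\cN{\mathcal N}
\def\RR{\mathbb R}
\def\NN{\mathbb N}
\def\DD{\mathbb D}
\def\eps{\varepsilon}
\def\MSE{\mathrm{MSE}}
\def\mse{\mathrm{mse}}
\def\EX{\mathrm{EX}}
\def\tr{\mathrm{tr}}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rema}{Remark}

\title{\bf Census requirements for best prediction under a nested error model with log transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Under a nested error model for the logarithm of a variable, the best predictor of a small area mean uses the census covariates of every unit in the area. Often only a summary of the census is released. We find how large that summary must be, in the worst case over censuses and over a compact parameter set. There are $D$ areas with bounded sample sizes and a nondegenerate design. The covariates are piecewise analytic functions of $r$ bounded continuous variables, and the target area has at least $(\log D)^r$ units. Suppose that the covariates span an algebraic variety of dimension $r$ and degree $g$. To match the mean squared error (MSE) of empirical best prediction to second order, asymptotically $(g/r!)\{\log D/(2\log\log D)\}^r$ area totals suffice. No continuous summary, linear or not, can use asymptotically fewer numbers. Second-order unbiased estimation of the MSE from a non-random summary takes $2^r$ times as many. We also obtain the corresponding numbers of bits, with exact leading constants, for summaries of arbitrary form. If the covariates lie on no variety of dimension $r$, the requirement is of strictly larger order.
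\end{quote}

\section{Introduction}

Mean incomes of small areas are commonly estimated by fitting the nested error model of Battese, Harter and Fuller (1988) to log income. For this model, Mart\'in and Molina (2014) derived the best predictor of an area mean in the original scale; the journal version is Molina and Mart\'in (2018). They studied the mean squared error (MSE) of the empirical best (EB) predictor, and its estimation, with errors $o(D^{-1})$ in the number $D$ of areas. Their Remark 1 notes a price of the transformation. Without it, area totals of the covariates are enough. With it, the predictor uses the covariates of all non-sampled units.

Census files are often confidential, and several methods try to do without them. Li, Liu and Zhang (2019) and Krennmair, W\"urz and Schmid (2022) calibrate the sample to area means of the covariates. W\"urz, Schmid and Tzavidis (2022) use area means and covariances. Acero, Molina and Mar\'in (2026) substitute a larger survey for the census. To our knowledge, it is not known how far the census requirement can be reduced before second-order accuracy is lost.

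We answer this question for summaries that are fixed before the responses are seen, and that must serve for every census and every parameter in a compact set with nonempty interior. The area sample sizes are bounded, the design is nondegenerate, and the target area has at least $(\log D)^r$ units. The covariates are piecewise analytic functions of $r$ bounded continuous variables, which allows indicators, powers, splines and interactions. Suppose that the smallest algebraic variety containing their range has dimension $r$ and degree $g$, and put $m_D=\log D/\log\log D$. Up to factors $1+o(1)$, the following sizes are necessary and sufficient.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{lcc}
\hline
 & Continuous statistics & Bits\\
\hline
Prediction with a loss of $o(D^{-1})$ & $\dfrac{g}{r!}\Big(\dfrac{m_D}{2}\Big)^r$ & $\dfrac{g\log_2m_D}{(r+1)!}\Big(\dfrac{m_D}{2}\Big)^{r+1}$\\
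MSE estimation with bias $o(D^{-1})$ & $\dfrac{g}{r!}\,m_D^r$ & $\dfrac{g\log_2m_D}{(r+1)!}\,m_D^{r+1}$\\[2mm]
\hline
\end{tabular}
\end{center}
The table refers to non-random summaries, although the bound on the bits needed for prediction also holds for random ones. Between the two rows one can predict as well as with the whole census, but cannot estimate the MSE to second order. If no variety of dimension $r$ contains the covariates, no constant multiple of these sizes is enough.

The closest mathematical results concern approximation of entire functions. On intervals and cubes, rates of this type go back to Kolmogorov and Tikhomirov (1959) and Widom (1964); see K\"uhn (2011) and Janz, Akhavan and Tsybakov (2026) for Gaussian and related kernels. Altschuler and Parrilo (2023) used the Hilbert function of a variety to bound from above the rank needed to approximate a smooth kernel on it. Our upper bounds rest on the same idea. The main contribution here is the matching lower bound. It identifies the degree as the exact constant, holds against nonlinear summaries, and uses populations of polylogarithmic size whose units have equal weights. Its proof borrows the counting of lowest-order terms from the theory of Newton--Okounkov bodies (Kaveh and Khovanskii, 2012), and the use of the Borsuk--Ulam theorem from DeVore, Howard and Micchelli (1989).

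Section \ref{secModel} defines the model and the admissible summaries. Section \ref{secSize} determines their minimal size for a given accuracy. The consequences for prediction and for MSE estimation are drawn in Sections \ref{secPred} and \ref{secMSE}. Section \ref{secMex} evaluates the constants for the covariates of the Mexican application of Mart\'in and Molina (2014). All proofs are in the Appendix.

\section{Model, predictors and census releases}\label{secModel}

Area $d$ has $N_d$ units. It is split into a sample $s_d$ of size $n_d$ and its complement $\bar s_d$, and $n=\sum_dn_d$. The variables $y_{di}=\log w_{di}$ follow the model
\begin{equation}\label{model}
y_{di}=\bx_{di}'\bbeta+u_d+e_{di},\qquad u_d\sim\cN(0,\sigma_u^2),\quad e_{di}\sim\cN(0,\sigma_e^2),
\end{equation}
with all $u_d$ and $e_{di}$ independent. Put $\btheta=(\sigma_u^2,\sigma_e^2)'$. The parameter $\bpsi=(\bbeta,\btheta)$ lies in $\Psi=\cB\times\Theta$, where $\cB\subset\RR^p$ and $\Theta\subset(0,\infty)^2$ are fixed compact sets with nonempty interiors. The sample responses $\by_s$ and the sample covariates $\bX_s$ are observed.

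Fix an area $d$, with target $\tau_d=N_d^{-1}\sum_{i=1}^{N_d}w_{di}$. Covariates take values in a set $\cX\subset\RR^p$. We call $\xi=(\bx_{di})_{i\in\bar s_d}\in\cX^{N_d-n_d}$ the census. By Theorem 1 of Mart\'in and Molina (2014), the best predictor $\tilde\tau_d=E(\tau_d|\by_s)$ is
\begin{equation}\label{BP}
\tilde\tau_d=\frac1{N_d}\sum_{i\in s_d}w_{di}+L_\xi(\bbeta)Z_d(\bpsi),\qquad
L_\xi(\bbeta)=\frac1{N_d}\sum_{i\in\bar s_d}\exp(\bx_{di}'\bbeta).
\end{equation}
Here $Z_d(\bpsi)=\exp\{\gamma_d(\bar y_{ds}-\bar\bx_{ds}'\bbeta)+\alpha_d\}$, where bars denote sample means in the area, $\gamma_d=\sigma_u^2/(\sigma_u^2+\sigma_e^2/n_d)$ and $\alpha_d=\{\sigma_u^2(1-\gamma_d)+\sigma_e^2\}/2$. Their Corollary 1 can be written as
\begin{equation}\label{MSEBP}
\MSE(\tilde\tau_d)=M_\xi(\bpsi):=A_1(\btheta)L_\xi(\bbeta)^2+A_2(\btheta)N_d^{-1}L_\xi(2\bbeta),
\end{equation}
with $A_1=e^{2\sigma_u^2+\sigma_e^2}\{1-e^{-\sigma_u^2(1-\gamma_d)}\}$ and $A_2=e^{2\sigma_u^2+\sigma_e^2}(e^{\sigma_e^2}-1)$.

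A \emph{release} is a function $\Phi$ of the census. We consider three formats, each of size $K$:
\begin{itemize}
\item a \emph{real} release is any continuous map from $\cX^{N_d-n_d}$ to $\RR^K$;
\item a \emph{binary} release is any map from $\cX^{N_d-n_d}$ to $\{0,1\}^K$;
\item a \emph{count} release gives the numbers of units in $K$ fixed subsets of $\cX$, which may overlap.
\end{itemize}
Without continuity, a single real number could encode the census. A predictor or estimator is \emph{based on} $\Phi$ if it depends on $\xi$ only through $\Phi(\xi)$. It may use the sample, the area sizes and the censuses of the other areas freely. The lower bounds allow $\Phi$ to depend on $\bX_s$. The releases in the upper bounds can be computed over the whole area without knowing the sample, because the sample units contribute a known amount.

We use the following assumptions.
\begin{enumerate}
\item[(H1)] $p$ is fixed, the area sample sizes are positive and uniformly bounded, and the proportion of areas with at least two sample units is bounded away from zero.
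\item[(H2)] $\cX=\bigcup_{j=1}^J\varphi_j([0,1]^r)$ for fixed $J,r\geq1$. Each $\varphi_j$ is a fixed map, real analytic in a neighborhood of the cube, whose Jacobian has rank $r$ at some point of the cube.
\item[(H3)] $\liminf_{D\to\infty}D^{-1}\lambda_{\min}(\bX_s'\bX_s)>0$.
\item[(H4)] The target area has $N_d\geq(\log D)^r$ units.
\end{enumerate}
The $J$ pieces in (H2) correspond, for instance, to the cells of the categorical variables.

Let $H(\ell)$ be the dimension of the space of functions on $\cX$ given by polynomials in $\bx$ of degree at most $\ell$. Define
$$
g=\lim_{\ell\to\infty}r!\,H(\ell)/\ell^r .
$$
For large $\ell$, $H$ is an integer-valued polynomial whose degree is the dimension of the smallest algebraic variety containing $\cX$ (Cox, Little and O'Shea, 2015, Chapter 9). This dimension is at least $r$. If it equals $r$, then $g$ is a positive integer, the degree of the variety. Otherwise $g=\infty$. Polynomial maps $\varphi_j$ always give $g<\infty$. For example, $\bx=(1,t,\ldots,t^k)'$ has $H(\ell)=k\ell+1$ and $g=k$.

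\section{Size of an accurate release}\label{secSize}

By (\ref{BP}), the census enters the best predictor only through $L_\xi$. We therefore measure the information lost in a release by
$$
\omega(\Phi)=\sup\{|L_\xi(\bbeta)-L_\zeta(\bbeta)|:\ \Phi(\xi)=\Phi(\zeta),\ \bbeta\in\cB\}.
$$
Means and covariances do not make $\omega$ small. Take $\bx=(1,t)'$, and compare the census having one third of its units at $t=1$ and the rest at $t=-1/2$ with its mirror image. The first two moments agree, but the values of $L$ differ by
$\tfrac23(1-n_d/N_d)e^{\beta_1}\{\sinh\beta_2-2\sinh(\beta_2/2)\}$.

Let $K_R(\eps)$, $K_B(\eps)$ and $K_C(\eps)$ be the smallest sizes of real, binary and count releases with $\omega(\Phi)\leq\eps$. The next theorem is our main result.

\begin{theo}\label{size}
Assume (H2). Let $\eps\to0$, with $N_d\geq2n_d$ and $N_d\geq c\{\log(1/\eps)\}^r$ for a fixed $c>0$. Put $m=\log(1/\eps)/\log\log(1/\eps)$. Then, for finite or infinite $g$:
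\begin{itemize}
\item[(i)] $K_R(\eps)/m^r\to g/r!$, and in every case $K_R(\eps)=O[\{\log(1/\eps)\}^r]$. Area totals attain these upper bounds.
\item[(ii)] $K_B(\eps)/(m^{r+1}\log_2m)\to g/(r+1)!$.
\item[(iii)] $\displaystyle\liminf\frac{K_C(\eps)}{m^{r+1}}\geq\frac{g}{r\,(r+1)!}$\quad and\quad $\displaystyle\limsup\frac{K_C(\eps)}{m^{r+1}\log_2m}\leq\frac{g}{(r+1)!}$.
\end{itemize}
\end{theo}

The limits do not depend on $\cB$. For finite $g$, part (iii) shows that publishing counts in place of totals costs a factor of order at least $m$. It determines $K_C$ only within a factor of order $\log m$.

A familiar model with $g=\infty$ contains both a variable and its logarithm. Its rate can also be found exactly.

\begin{prop}\label{logex}
Let $\cX=\{(1,t,e^t)':|t|\leq1\}$. Under the conditions of Theorem \ref{size} with $r=1$,
$$
K_R(\eps)=\{1+o(1)\}\frac{\log(1/\eps)}{\log\log\log(1/\eps)}.
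$$
\end{prop}

\begin{rema}
The release must be fixed before the responses are seen. If the census office is told the fitted value $\hat\bbeta$, the single number $L_\xi(\hat\bbeta)$ yields the EB predictor.
\end{rema}

\section{Uncertainty of predictors based on a release}\label{secPred}

The excess MSE of a predictor $\hat\tau_d$ is
$$
\EX(\hat\tau_d)=\MSE(\hat\tau_d)-\MSE(\tilde\tau_d)=E(\hat\tau_d-\tilde\tau_d)^2 .
$$
Let $R(\Phi)$ be the infimum of $\sup_{\xi,\bpsi}\EX(\hat\tau_d)$ over all predictors based on $\Phi$. Let $R_0$ be its value when the whole census is released.

Estimates of $\bpsi$ may fall outside $\Psi$. We fix a compact convex set $\Psi^*=\cB^*\times\Theta^*\subset\RR^p\times(0,\infty)^2$ that contains $\Psi$ in its interior and satisfies $2\cB\subset\cB^*$. We write $\omega^*(\Phi)$ for $\omega(\Phi)$ with $\cB^*$ in place of $\cB$. Consider any estimator $\hat\bpsi$ computed from the sample such that
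\begin{equation}\label{mom}
\hat\bpsi\in\Psi^*,\qquad\sup_{\bpsi\in\Psi}E|\hat\bpsi-\bpsi|^4=O(D^{-2}).
\end{equation}
Lemma \ref{est} in the Appendix provides one. Substituting $\hat\bpsi$ in (\ref{BP}) gives the EB predictor $\hat\tau_d^E$.

For each possible value of the release, choose one census that produces it. Let $\xi^\circ$ be the choice for $\Phi(\xi)$, and let $\hat\tau_d^\circ$ be the EB predictor computed as if $\xi^\circ$ were the census. This predictor is based on $\Phi$.

\begin{theo}\label{pred}
Under (H1)--(H4) there are constants $c,C>0$ such that, for large $D$ and every release $\Phi$:
\begin{itemize}
\item[(i)] $c/D\leq R_0\leq C/D$ and $\max\{R_0,\omega(\Phi)^2/4\}\leq R(\Phi)\leq\{R_0^{1/2}+C\omega(\Phi)\}^2$;
\item[(ii)] if (\ref{mom}) holds, then
$\sup_{\xi,\bpsi}|\MSE(\hat\tau_d^\circ)-\MSE(\hat\tau_d^E)|\leq C\omega^*(\Phi)\{D^{-1/2}+\omega^*(\Phi)\}$.
\end{itemize}
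\end{theo}

Suppose that $g<\infty$. We say that a sequence of real or binary releases has \emph{budget} $\lambda>0$ if its size is, respectively,
$$
\{1+o(1)\}\frac g{r!}(\lambda m_D)^r\qquad\mbox{or}\qquad\{1+o(1)\}\frac{g}{(r+1)!}(\lambda m_D)^{r+1}\log_2m_D .
$$

\begin{coro}\label{corpred}
Assume (H1)--(H4) and $g<\infty$, and consider either of these two formats with budget $\lambda$.
\begin{itemize}
\item[(i)] If $\lambda<1/2$, the smallest attainable $R(\Phi)$ is $D^{-2\lambda+o(1)}$.
\item[(ii)] If $\lambda>1/2$, some release has $R(\Phi)=R_0+o(D^{-1})$. Under (\ref{mom}) it also gives $\MSE(\hat\tau_d^\circ)=\MSE(\hat\tau_d^E)+o(D^{-1})$, uniformly in $\xi$ and $\bpsi$.
\end{itemize}
\end{coro}

Public-use samples and synthetic files are produced at random. A \emph{random} binary release is a map $\Phi(\xi,U)\in\{0,1\}^K$, where $U$ is independent of the variables in (\ref{model}), has a distribution free of $\xi$ and $\bpsi$, and may be used by the predictor. Randomization does not lower the threshold for prediction.

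\begin{prop}\label{rand}
Under the conditions of Theorem \ref{size}, suppose that a predictor based on a random binary release of size $K$ has $\sup_{\xi,\bpsi}\EX\leq\eps^2$, where the expectation includes $U$. Then $\liminf K/(m^{r+1}\log_2m)\geq g/(r+1)!$.
\end{prop}

\section{Estimation of the uncertainty from a release}\label{secMSE}

An error in $L_\xi$ enters the excess MSE through its square, but it changes (\ref{MSEBP}) to first order. This makes MSE estimation the more demanding task. For an estimator $\mse$ of $\MSE(\hat\tau_d)$, put
$$
\mathrm{Bias}(\mse)=\sup_{\xi,\bpsi}|E(\mse)-\MSE(\hat\tau_d)|.
$$
Releases in this section are non-random.

\begin{theo}\label{mseth}
Under (H1)--(H4) there are constants $c,C>0$ such that, for large $D$ and every release $\Phi$:
\begin{itemize}
\item[(i)] if $\hat\tau_d$ and $\mse$ are based on $\Phi$ and $\sup_{\xi,\bpsi}\EX(\hat\tau_d)\leq c$, then $\mathrm{Bias}(\mse)\geq c\,\omega(\Phi)$;
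\item[(ii)] for a suitable $\hat\bpsi$ satisfying (\ref{mom}), $\MSE(\hat\tau_d^\circ)$ has an estimator based on $\Phi$ with $\mathrm{Bias}(\mse)\leq C\{D^{-3/2}+\omega^*(\Phi)\}$.
\end{itemize}
\end{theo}

\begin{coro}\label{cormse}
In the setting of Corollary \ref{corpred}, consider predictors based on the release whose excess MSE tends to zero uniformly.
\begin{itemize}
\item[(i)] If $\lambda<1$, the smallest attainable bias, over releases, such predictors and MSE estimators, is $D^{-\lambda+o(1)}$. In particular, no estimator is uniformly second-order unbiased.
\item[(ii)] If $\lambda>1$, some release satisfies Corollary \ref{corpred}(ii) and gives bias $o(D^{-1})$ in Theorem \ref{mseth}(ii).
\end{itemize}
\end{coro}

\section{Covariates of the Mexican income model}\label{secMex}

The application of Mart\'in and Molina (2014) uses age, its square and cube, years of schooling, and indicators of categorical variables. Treat age $t_1$ and schooling $t_2$ as continuous, each ranging over an interval within each of $J$ categorical cells. Then $r=2$.

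Within a cell, the polynomials of degree at most $\ell$ in the covariates are spanned by the monomials $t_1^it_2^j$ with $j\leq\ell$ and $i\leq3(\ell-j)$. There are $(\ell+1)(3\ell+2)/2$ of them. The indicator of each cell is a polynomial of fixed degree in the covariates, so $g=3J$. The thresholds are thus $3Jm_D^2/8$ totals per municipality for prediction and $3Jm_D^2/2$ for MSE estimation. Including the square and cube of age triples both, although it adds no new variable.

These are asymptotic statements, and they are not numerical recommendations for the $57$ municipalities of that study. An explicit error bound for a given number of totals is (\ref{taylor}) below.

\section*{APPENDIX: PROOFS}

Constants $c,C>0$ may change from line to line. They do not depend on $\ell$, $M$, $\eps$, $D$, $N_d$, $\xi$, $\bpsi$ or $\Phi$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\NN=\{0,1,\ldots\}$. For a polynomial $P$, $|P|_1$ is the sum of the absolute values of its coefficients, and $\bar P(\xi)=N_d^{-1}\sum_{i\in\bar s_d}P(\bx_{di})$. Fix a cube inside $\cB$. Let $\|f\|_M$ be the maximum of $|f|$ over the equispaced grid of $(M+1)^p$ points in that cube.

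Let $\DD_\kappa=\{\bt\in\mathbb C^r:\max_i|t_i|<\kappa\}$, and let $\be_1,\ldots,\be_r$ be the unit vectors. We order the monomials $\bt^a$, $a\in\NN^r$, by total degree and then lexicographically. A nonzero power series then has a lowest term, and the lowest term of a product is the product of the lowest terms.

Three lemmas prepare the lower bounds. The first recovers moments of the census from $L_\xi$.

\begin{lemm}\label{coef}
If $P$ has degree at most $k\leq M$, then for any two censuses
$$
|\bar P(\xi)-\bar P(\zeta)|\leq C^Mk!\,|P|_1\,(\|L_\xi-L_\zeta\|_M+1/M!).
$$
\end{lemm}

\subsection*{PROOF OF LEMMA \ref{coef}}

For $\nu\in\NN^p$, let $\delta_\nu$ be the value of $\bar P(\xi)-\bar P(\zeta)$ at $P=\bx^\nu$. Put $T=\max_{\cX\times\cB}|\bx'\bbeta|$. The exponential series gives, for $\bbeta\in\cB$,
\begin{equation}\label{series}
\Big|L_\xi(\bbeta)-L_\zeta(\bbeta)-\sum_{\nu_1+\cdots+\nu_p\leq M}\delta_\nu\frac{\bbeta^\nu}{\nu!}\Big|\leq\frac{2e^TT^{M+1}}{(M+1)!}.
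\end{equation}
For $M+1$ equispaced nodes in a fixed interval, the $i$-th Lagrange polynomial has $|\cdot|_1$ norm at most $(CM)^M/\{i!(M-i)!\}$. These norms sum to at most $C^M$. Interpolating the polynomial in (\ref{series}) one coordinate at a time, we get $|\delta_\nu|/\nu!\leq C^M(\|L_\xi-L_\zeta\|_M+1/M!)$. Finally, $\nu!\leq k!$ for every monomial of $P$. \hfill$\Box$

\medskip
The second lemma concerns functions with distinct lowest terms. Almost all of their totals can be varied independently by moving as many points as there are totals.

\begin{lemm}\label{move}
Fix $C_0$, let $\ell$ be large and put $h=(\log\log\ell)^{1/2}$. Let $A\subset\{a\in\NN^r:a_1\geq1\}$ have at most $C_0\ell^r$ elements. For $a\in A$, let $f_a$ be holomorphic on $\DD_2$, real at real points and bounded by $C_0^\ell$, with lowest term $\bt^a$. Then there are a set $A_0\subset A$ of size $q\geq\#A-C\ell^r/h$, a number $\rho\geq e^{-C\ell h}$, constants $\mu_a$, and continuous maps $\bt_1,\ldots,\bt_q:[-\rho,\rho]^{A_0}\to[-1,1]^r$ such that
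$$
\sum_{i=1}^qf_a\{\bt_i(\bv)\}=\mu_a+v_a,\qquad a\in A_0 .
$$
\end{lemm}

\subsection*{PROOF OF LEMMA \ref{move}}

\textbf{Choice of $A_0$.} Put $\dot f_a=\partial f_a/\partial t_1$. By Cauchy's inequalities, $\dot f_a$ and $\partial\dot f_a/\partial t_1$ are bounded by $C^\ell$ on $\DD_{3/2}$. For $a,b\in A$, let $Q_{ba}$ be the coefficient of $\bt^{b-\be_1}$ in $\dot f_a$. It is $b_1$ times the coefficient of $\bt^b$ in $f_a$. So $Q$ is triangular with diagonal entries $a_1\geq1$, and $|\det Q|\geq1$. Also $\|Q\|\leq C^\ell$.

If $k$ singular values of $Q$ are below $e^{-\ell h}$, then $1\leq C^{\ell\,\#A}e^{-\ell hk}$. Hence $k\leq C\ell^r/h$. Put $q=\#A-k$; we may assume $q\geq1$. Let the rows of the $q\times\#A$ matrix $V$ be orthonormal right singular vectors for the other singular values.

Let $A_0$ index a $q\times q$ submatrix $V_0$ of $V$ with largest absolute determinant. By Cramer's rule, $V=V_0W$ with all entries of $W$ in $[-1,1]$. Thus $V_0^{-1}=WV'$ has norm at most $\#A$. Every real vector $\bc$ supported on $A_0$ therefore satisfies
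\begin{equation}\label{Qc}
|Q\bc|\geq e^{-\ell h}|V\bc|\geq e^{-\ell h}|\bc|/\#A .
\end{equation}

\textbf{Choice of the points.} Let $f=\sum_{a\in A_0}c_a\dot f_a$. The entries of $Q\bc$ are Taylor coefficients of $f$. By (\ref{Qc}) and Cauchy's inequalities, $\sup_{\DD_1}|f|\geq e^{-C\ell h}|\bc|$.

Put $I_0=[-1/2,1/2]^r$. The two-constants theorem (Ransford, 1995, Section 4.3), applied to each coordinate in turn, gives $\vartheta\in(0,1)$ depending only on $r$ such that
$$
\sup_{\DD_1}|f|\leq\Big(\sup_{I_0}|f|\Big)^\vartheta\Big(\sup_{\DD_{3/2}}|f|\Big)^{1-\vartheta}.
$$
The last supremum is at most $C^\ell|\bc|$. It follows that $\sup_{I_0}|f|\geq e^{-C\ell h}|\bc|$.

Choose $\bt_1^0,\ldots,\bt_q^0\in I_0$ to maximize $|\det G|$, where $G=(\dot f_a(\bt_i^0))_{a,i}$. The maximum is positive because the $\dot f_a$ are linearly independent on $I_0$. By Cramer's rule again, $\sup_{I_0}|f|\leq\sum_i|f(\bt_i^0)|\leq q^{1/2}|G'\bc|$. So $\|G^{-1}\|\leq1/\sigma$ with $\sigma=e^{-C\ell h}$.

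\textbf{Moving the points.} For $\bz\in\RR^q$ with $|\bz|\leq1/2$, let $F_a(\bz)=\sum_if_a(\bt_i^0+z_i\be_1)$, $a\in A_0$. The Jacobian of $F$ differs from $G$ by at most $C_1^\ell|\bz|$ in norm, for a constant $C_1\geq1$. Put $\delta=\sigma/(2C_1^\ell)$. For $|\bv|\leq\sigma\delta/2$, the map
$$
\bz\mapsto\bz-G^{-1}\{F(\bz)-F(\mathbf0)-\bv\}
$$
sends the ball $|\bz|\leq\delta$ into itself with Lipschitz constant $1/2$. Its fixed point $\bz(\bv)$ is continuous in $\bv$ and satisfies $F\{\bz(\bv)\}=F(\mathbf0)+\bv$. Take $\bt_i(\bv)=\bt_i^0+z_i(\bv)\be_1$ and $\rho=\sigma\delta/(2q^{1/2})$. \hfill$\Box$

\medskip
The third lemma constructs the censuses that a release has to tell apart.

\begin{lemm}\label{family}
Assume (H2) and fix $0<g_0<g$. Let $\ell\to\infty$ with $N_d\geq2n_d$ and $N_d/\ell^r\to\infty$. There are $q=O(\ell^r)$ integers $k_1,\ldots,k_q\in[0,\ell]$, a number $\rho\geq\exp\{-o(\ell\log\ell)\}$ and a continuous family of censuses $\xi(\bv)$, $\bv\in[-\rho,\rho]^q$, such that
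\begin{align}
&\#\{a:k_a\leq k\}\geq g_0k^r/r!-o(\ell^r)\quad\mbox{uniformly in }0\leq k\leq\ell,\label{count}\\
&|v_a-\tilde v_a|\leq C^\ell k_a!\,\{\|L_{\xi(\bv)}-L_{\xi(\tilde\bv)}\|_{2\ell}+1/(2\ell)!\}\quad\mbox{for all }a,\bv,\tilde\bv.\label{sep}
\end{align}
\end{lemm}

\subsection*{PROOF OF LEMMA \ref{family}}

\textbf{Separating the pieces.} Discard pieces of $\cX$, one at a time, as long as this leaves unchanged the set of polynomials vanishing on their union. For each remaining piece $j$ there is then a polynomial $\chi_j$ that vanishes on the other remaining pieces, but not identically on piece $j$. Let $H_j$ be the analogue of $H$ for piece $j$. Then $H\leq\sum_jH_j$, with the sum over the remaining pieces. Fix $k_0$ so large that
\begin{equation}\label{k0}
\sum_jH_j(k_0)/(k_0+r)^r>g_0/r!.
\end{equation}

By analyticity, the cube of piece $j$ has an interior point at which $\varphi_j$ has rank $r$ and $\chi_j\circ\varphi_j\neq0$. Translate this point to the origin and rescale $\bt$, so that $\varphi_j$ is holomorphic and bounded on $\DD_2$ and maps $[-1,1]^r$ into piece $j$. Normalize $\chi_j\{\varphi_j(\mathbf0)\}=1$.

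\textbf{Counting lowest terms.} Fix $j$. Let $S_k$ be the set of exponents of the lowest terms of the nonzero series $P\circ\varphi_j$ with $\deg P\leq k$. Such a series is zero exactly when $P$ vanishes on the piece. Gaussian elimination therefore gives $\#S_k=H_j(k)$. Multiplication gives $S_k+S_i\subset S_{k+i}$.

The rank condition provides affine $P$ with $P\circ\varphi_j=t_i+O(|\bt|^2)$. So $S_1$ contains $\mathbf0,\be_1,\ldots,\be_r$, and $S_{k_0+r}\supset S_{k_0}+\{0,1\}^r$. The convex hull $\Delta_j$ of $S_{k_0+r}$ thus contains $H_j(k_0)$ unit cubes with disjoint interiors, and
\begin{equation}\label{vol}
\mathrm{vol}(\Delta_j)\geq H_j(k_0).
\end{equation}

For each $b\in S_{k_0+r}$, fix a polynomial $P_b$ of degree at most $k_0+r$ such that $P_b\circ\varphi_j$ has lowest term $\bt^b$. Given $a\in\NN^r$, let $\kappa$ be the least positive integer with $a\in\kappa\Delta_j$. Write $a=\sum_b\pi_bb$ with $\pi_b\geq0$ and $\sum_b\pi_b=\kappa$. The vector $a^0=a-\sum_b\lfloor\pi_b\rfloor b$ belongs to $\NN^r$ and is bounded independently of $a$. Define
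$$
P_{j,a}=\chi_j\prod_bP_b^{\lfloor\pi_b\rfloor}\prod_{i=1}^rP_{\be_i}^{a_i^0}.
$$
Then $P_{j,a}\circ\varphi_j$ has lowest term $\bt^a$, and $|P_{j,a}|_1\leq C^\kappa$. The degree of $P_{j,a}$ is at most $k_{j,a}:=(k_0+r)\kappa+C_2$, for a fixed integer $C_2$. Counting lattice points in the dilates of $\Delta_j$, we find as $k\to\infty$ that
\begin{equation}\label{lattice}
\#\{a:a_1\geq1,\ k_{j,a}\leq k\}=\{\mathrm{vol}(\Delta_j)+o(1)\}\{k/(k_0+r)\}^r .
\end{equation}

\textbf{The censuses.} For each $j$, apply Lemma \ref{move} to the functions $P_{j,a}\circ\varphi_j$ with $a_1\geq1$ and $k_{j,a}\leq\ell$. They are bounded by $C^\ell$ on $\DD_2$, and only $o(\ell^r)$ of them are dropped. Relabel the retained polynomials of all pieces as $P_1,\ldots,P_q$, with degree bounds $k_1,\ldots,k_q$. Then (\ref{k0})--(\ref{lattice}) give (\ref{count}).

Take the smallest $\rho$ among the pieces, and map the points of Lemma \ref{move} into $\cX$ by the $\varphi_j$. The polynomials of one piece vanish at the points of the others. We obtain continuous $\bx_1(\bv),\ldots,\bx_q(\bv)\in\cX$ with $\sum_iP_a\{\bx_i(\bv)\}=\mu_a+v_a$ for all $a$.

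Let $\xi(\bv)$ contain $\lfloor(N_d-n_d)/q\rfloor$ copies of each $\bx_i(\bv)$, with any remaining units held fixed. For large $\ell$, the number of copies is at least $N_d/(4q)$. Hence
\begin{equation}\label{rep}
|v_a-\tilde v_a|\leq4q\,|\bar P_a\{\xi(\bv)\}-\bar P_a\{\xi(\tilde\bv)\}|.
\end{equation}
Lemma \ref{coef} with $M=2\ell$ now gives (\ref{sep}). \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{size}}

For fixed $\kappa>0$, an integer $\ell\sim\kappa m$ satisfies $\ell!=\eps^{-\kappa+o(1)}$ and $C^\ell=\eps^{o(1)}$. Fix $\eta\in(0,1/2)$.

\textbf{Lower bounds.} Take $g_0<g$ and $\ell=\lfloor(1-\eta)m\rfloor$. Since $N_d/\ell^r\to\infty$, Lemma \ref{family} applies. For small $\eps$ we have $1/(2\ell)!\leq\eps$ and $\rho/\ell!\geq\eps^{1-\eta+o(1)}$. So (\ref{sep}) shows that
\begin{equation}\label{key}
\|L_{\xi(\bv)}-L_{\xi(\tilde\bv)}\|_{2\ell}\leq\eps^{1-\eta/2}
\quad\Longrightarrow\quad|v_a-\tilde v_a|<\rho\,k_a!/\ell!\ \mbox{ for all }a.
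\end{equation}
If $\omega(\Phi)\leq\eps$, the premise holds whenever $\xi(\bv)$ and $\xi(\tilde\bv)$ have the same release.

Suppose that $\Phi$ is real, of size $K<q$. The Borsuk--Ulam theorem gives a point $\bv$ on the boundary of $[-\rho,\rho]^q$ with $\Phi\{\xi(\bv)\}=\Phi\{\xi(-\bv)\}$. Some coordinates of $\bv$ and $-\bv$ differ by $2\rho$, contradicting (\ref{key}). Hence
$$
K_R(\eps)\geq q\geq\{g_0-o(1)\}\ell^r/r!.
$$

Next take a grid $\mathcal V\subset[-\rho,\rho]^q$ with $\ell!/k_a!$ values in coordinate $a$, spaced $\rho k_a!/\ell!$ apart. By (\ref{key}), its points have distinct releases. By (\ref{count}),
\begin{equation}\label{pack}
\log\#\mathcal V=\sum_{k=1}^\ell\#\{a:k_a<k\}\log k\geq\{g_0-o(1)\}\frac{\ell^{r+1}\log\ell}{(r+1)!}.
\end{equation}
A binary release must have $2^K\geq\#\mathcal V$. A count takes at most $q+1$ values on the family $\xi(\bv)$, because the $q$ moving points have equal multiplicities. A count release must therefore have $(q+1)^K\geq\#\mathcal V$, where $\log(q+1)\leq\{r+o(1)\}\log\ell$. Letting $\eta\downarrow0$ and $g_0\uparrow g$ proves the three lower bounds.

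\textbf{Upper bounds for $g<\infty$.} Take $\ell=\lceil(1+\eta)m\rceil$. The functions $B_\nu=\bx^\nu/\nu!$ of degree at most $\ell$ span a space of dimension $H(\ell)$ on $\cX$. Choose among them a basis $\{B_\nu:\nu\in\mathcal A\}$ with largest absolute determinant in some fixed coordinates on this space. Every $B_\nu$ is then a combination of the basis with coefficients in $[-1,1]$.

Release the $H(\ell)$ totals of the basis functions. By (\ref{series}),
\begin{equation}\label{taylor}
\omega(\Phi)\leq2e^TT^{\ell+1}/(\ell+1)!,
\end{equation}
which is below $\eps$ for small $\eps$. So $K_R(\eps)\leq H(\ell)$.

Now suppose that a release determines each $\bar B_\nu(\xi)$, $\nu\in\mathcal A$, only within $1/\ell!$. It then determines every $\bar B_\nu(\xi)$ of degree at most $\ell$ within $H(\ell)/\ell!$. By (\ref{series}), $\omega(\Phi)\leq C^\ell/\ell!\leq\eps$.

If $B_\nu$ has degree $k$, then $|B_\nu|\leq C^\ell/k!$ on $\cX$, since $k!/\nu!\leq p^k$. Rounding its average down to a multiple of $1/\ell!$ therefore takes $\log_2(\ell!/k!)+O(\ell)$ bits. At most $H(k-1)$ basis functions have degree below $k$. The total number of bits is thus at most
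$$
\sum_{k=1}^\ell H(k-1)\log_2k+O\{\ell H(\ell)\}=\{g+o(1)\}\frac{\ell^{r+1}\log_2\ell}{(r+1)!}.
$$
The same bound holds for counts. For each $\nu\in\mathcal A$ and each binary digit of the integer $\lfloor\ell!\{B_\nu(\bx)-\min_\cX B_\nu\}\rfloor$, count the units for which that digit is one. These counts determine $\bar B_\nu(\xi)$ within $1/\ell!$. Now let $\eta\downarrow0$.

\textbf{The general bound in (i).} Cover each parameter cube by finitely many small cubes. They can be chosen so that the Taylor polynomial of degree $k$ of $\bt\mapsto\exp\{\varphi_j(\bt)'\bbeta\}$ about each center has error at most $C2^{-k}$, for all $k$ and all $\bbeta\in\cB$. As functions of $\bbeta$, the Taylor coefficients span a space $\mathcal W$ of dimension $O(k^r)$.

For every $\bx\in\cX$, the function $\bbeta\mapsto e^{\bx'\bbeta}$ is uniformly within $C2^{-k}$ of $\mathcal W$. A partition of unity on $\cX$ yields a continuous map $\phi:\cX\to\mathcal W$ with error at most $2C2^{-k}$. Release the totals of the coordinates of $\phi$, with $k=O\{\log(1/\eps)\}$. \hfill$\Box$

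\subsection*{PROOF OF PROPOSITION \ref{logex}}

The function $\exp(\beta_1+\beta_2t+\beta_3e^t)$ is bounded by $C^K$ on the complex circle $|t|=\log K$. Its Taylor polynomial of degree $K$ thus has error at most $C^K(\log K)^{-K}$ on $[-1,1]$. The totals of $t,\ldots,t^K$ therefore give $\omega\leq\exp[-\{1+o(1)\}K\log\log K]$. This proves the upper bound.

For the lower bound, put $I=\lceil\ell/\log\ell\rceil$. Let $z_k\in\{0,\ldots,I-1\}$ be the remainder of $k$ modulo $I$. For $a=1,\ldots,\ell$, define
$$
f_a(t)=\frac{a!}{2\pi\mathrm i}\oint\frac{e^{zt}\,dz}{\prod_{k=0}^a(z-z_k)},
$$
where the contour encloses all the poles. This is $a!$ times a divided difference of $z\mapsto e^{zt}$. By the Hermite--Genocchi formula, $f_a(t)$ is $t^a$ times an average of $e^{zt}$ over $z\in[0,I]$. So $f_a$ has lowest term $t^a$ and is bounded by $C^\ell$ on $\DD_2$.

By the residue theorem, $f_a$ is a polynomial $P_a$ in $(t,e^t)$ of degree at most $I+\ell/I+1$. The factorial of this degree is at most $C^\ell$. To bound the coefficients, compute the residue at $j$ on the circle $|z-j|=1/2$. There, each complete cycle of $I$ factors of the denominator has modulus at least $2^{-I}j!(I-1-j)!\geq(I/C)^I$. Each remaining factor has modulus at least $1/2$. Since $I^I\leq C^\ell$, the denominator has modulus at least $C^{-\ell}I^a$. Hence
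$$
|P_a|_1\leq C^\ell a!/I^a\leq C^\ell(\log\ell)^\ell .
$$

Apply Lemma \ref{move}, which retains $q=\ell-o(\ell)$ of these functions, and form censuses as in (\ref{rep}). For a real release of size $K<q$, the Borsuk--Ulam theorem and Lemma \ref{coef} with $M=\ell$ give
$$
2\rho\leq C^\ell(\log\ell)^\ell\{\omega(\Phi)+1/\ell!\}.
$$
As $\rho\geq\exp\{-o(\ell\log\log\ell)\}$, we obtain $\omega(\Phi)\geq\exp[-\{1+o(1)\}\ell\log\log\ell]$. Take $\ell\sim(1-\eta)\log(1/\eps)/\log\log\log(1/\eps)$. Then $N_d/\ell\to\infty$, as the construction requires, and $\omega(\Phi)>\eps$ for small $\eps$. Let $\eta\downarrow0$. \hfill$\Box$

\medskip
The remaining upper bounds use a standard moment estimator.

\begin{lemm}\label{est}
Under (H1)--(H3) there is an estimator $\hat\bpsi\in\Psi^*$, independent of the responses in area $d$, such that uniformly on $\Psi$ and for each fixed $k$,
$$
E|\hat\bpsi-\bpsi|^k=O(D^{-k/2}),\qquad E(\hat\bpsi-\bpsi)=O(D^{-2}),
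$$
$$
E\{(\hat\bpsi-\bpsi)(\hat\bpsi-\bpsi)'\}=\Sigma(\btheta)+O(D^{-2}).
$$
The entries of $\Sigma$ are polynomials of degree at most two with coefficients $O(D^{-1})$.
\end{lemm}

\subsection*{PROOF OF LEMMA \ref{est}}

Let $(\by,\bX)$ be the sample without area $d$. Write the covariance matrix of $\by$ as $\sigma_u^2V_1+\sigma_e^2V_2$, and let $\Pi$ be the orthogonal projection onto the complement of the columns of $\bX$. Let $\check\bbeta$ be the ordinary least squares estimator, and put
$$
\check\btheta=G^{-1}(\by'\Pi V_1\Pi\by,\ \by'\Pi V_2\Pi\by)',\qquad G_{ij}=\tr(\Pi V_i\Pi V_j).
$$
The $V_i$ have bounded norms and $\mathbf I-\Pi$ has rank $p$. So $G_{ij}=\tr(V_iV_j)+O(1)$. The matrix $(\tr(V_iV_j))$ has entries $O(D)$ and determinant $(\sum_{k\neq d}n_k)\sum_{k\neq d}n_k(n_k-1)\geq cD^2$. Hence $\|G^{-1}\|=O(D^{-1})$.

The estimator $\check\bpsi=(\check\bbeta,\check\btheta)$ is unbiased. Its first part is normal with covariance $O(D^{-1})$. Each coordinate of $\check\btheta-\btheta$ is a sum of at most $n$ independent centered $\chi_1^2$ variables with weights $O(D^{-1})$. Thus $\check\bpsi$ obeys the moment bounds. The covariance formulas for linear and quadratic forms in normal variables show that its covariance matrix $\Sigma$ has the stated form.

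Let $\hat\bpsi$ be the point of $\Psi^*$ nearest to $\check\bpsi$. Then $|\hat\bpsi-\bpsi|\leq|\check\bpsi-\bpsi|$, and $P(\hat\bpsi\neq\check\bpsi)$ decays faster than any power of $D$. The Cauchy--Schwarz inequality completes the proof. \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{pred}}

Write $F_\xi(\bpsi)=L_\xi(\bbeta)Z_d(\bpsi)$. On $\Psi^*$, the functions $Z_d$ and $F_\xi$ and their derivatives of order at most three are bounded by $C\exp(2|\bar y_{ds}|)$. Every moment of this bound is uniformly bounded. For large $D$ we have $N_d\geq2n_d$, and so $c\leq L_\xi\leq C$ on $\cB^*$. Also $E\{Z_d(\bpsi)\}=\exp\{(\sigma_u^2+\sigma_e^2)/2\}\geq1$.

(ii) The mean value theorem, the Cauchy--Schwarz inequality and (\ref{mom}) give $\EX(\hat\tau_d^E)\leq C/D$. Moreover, $|\hat\tau_d^\circ-\hat\tau_d^E|\leq\omega^*(\Phi)Z_d(\hat\bpsi)$. So the square roots of the two excess MSEs differ by at most $C\omega^*(\Phi)$, which proves (ii). With Lemma \ref{est}, we also obtain $R_0\leq C/D$.

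(i) The distribution of $\by_s$ does not depend on the census. For a given function of $\by_s$, let $\EX_\xi$ denote its excess MSE when the census is $\xi$. Put $\delta=|L_\xi(\bbeta)-L_\zeta(\bbeta)|$. By (\ref{BP}) and the triangle inequality,
\begin{equation}\label{tri}
|\EX_\xi^{1/2}-\EX_\zeta^{1/2}|\leq\delta\,(EZ_d^2)^{1/2}\leq\EX_\xi^{1/2}+\EX_\zeta^{1/2}.
\end{equation}
The second inequality, for censuses with the same release, gives $R(\Phi)\geq\omega(\Phi)^2/4$. For the upper bound, evaluate any full-census predictor at $\xi^\circ$ and use the first inequality with $\zeta=\xi^\circ$. Clearly $R(\Phi)\geq R_0$.

It remains to bound $R_0$ below. Fix $\xi$ and $\bbeta$. Take $\btheta_0$ in the interior of $\Theta$, and put $\btheta_1=(1+D^{-1/2})\btheta_0$. This change preserves $\gamma_d$ and multiplies $\alpha_d$ by $1+D^{-1/2}$. The two best predictors thus differ by at least $cD^{-1/2}Z$, where $Z=Z_d(\bbeta,\btheta_0)$.

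The Kullback--Leibler divergence of the sample density $f_1$ from $f_0$ is at most $n/(4D)=O(1)$. By the Bretagnolle--Huber inequality, $\int\min(f_0,f_1)\geq\frac12e^{-n/(4D)}\geq c_1>0$. Under $f_0$, $\log Z$ has bounded mean and variance, so $P(Z<c_2)\leq c_1/2$ for some $c_2>0$. The excess MSEs of any predictor at $\btheta_0$ and $\btheta_1$ therefore sum to at least
$$
\frac{c^2}{2D}\int Z^2\min(f_0,f_1)\geq\frac{c^2c_2^2c_1}{4D}.
$$
\hfill$\Box$

\subsection*{PROOF OF PROPOSITION \ref{rand}}

Use $\eta$, $\ell$ and $\mathcal V$ from the lower bounds of Theorem \ref{size}, and fix $\btheta$. For $\bbeta\in\cB$, define
$$
\hat L(\bbeta)=E_{\bpsi}\Big(\hat\tau_d-N_d^{-1}\sum_{i\in s_d}w_{di}\ \Big|\ U\Big)\Big/E_{\bpsi}\{Z_d(\bpsi)\}.
$$
This depends on $\xi$ only through $\Phi(\xi,U)$. Jensen's inequality gives $E\{\hat L(\bbeta)-L_\xi(\bbeta)\}^2\leq\eps^2$. By Chebyshev's inequality and a union bound, for each census and small $\eps$,
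$$
P(\|\hat L-L_\xi\|_{2\ell}>\eps^{1-\eta/2}/2)\leq4(2\ell+1)^p\eps^\eta\leq1/2 .
$$
Hence, for some value of $U$, at least half of the points $\bv\in\mathcal V$ satisfy $\|\hat L-L_{\xi(\bv)}\|_{2\ell}\leq\eps^{1-\eta/2}/2$. By (\ref{key}), these points have distinct releases. So $2^K\geq\#\mathcal V/2$. Apply (\ref{pack}), and let $\eta\downarrow0$ and $g_0\uparrow g$. \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{mseth}}

For a given function of $\by_s$ and two censuses, (\ref{MSEBP}) gives
\begin{equation}\label{diff}
\MSE_\xi-\MSE_\zeta=A_1(\btheta)\delta_1+A_2(\btheta)\delta_2+(\EX_\xi-\EX_\zeta).
\end{equation}
Here $\delta_1=L_\xi(\bbeta)^2-L_\zeta(\bbeta)^2$ and $\delta_2=\{L_\xi(2\bbeta)-L_\zeta(2\bbeta)\}/N_d$. Neither depends on $\btheta$.

(i) Choose $\xi$ and $\zeta$ with the same release, and $\bbeta\in\cB$, such that $\delta=|L_\xi(\bbeta)-L_\zeta(\bbeta)|\geq\omega(\Phi)/2$. Then $|\delta_1|\geq c\delta$.

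Fix two points of $\Theta$ with equal $\sigma_e^2$ and different $\sigma_u^2$. Since $\sigma_u^2(1-\gamma_d)=(\sigma_u^{-2}+n_d\sigma_e^{-2})^{-1}$ increases strictly with $\sigma_u^2$, the ratio $A_1/A_2$ differs at these points. The two vectors $(A_1,A_2)$ are thus linearly independent. At one of the points, $|A_1\delta_1+A_2\delta_2|\geq c_3\delta$. The constant $c_3>0$ is uniform because $n_d$ takes finitely many values.

By (\ref{tri}), $|\EX_\xi-\EX_\zeta|\leq C\delta(\sup\EX)^{1/2}$. This is at most $c_3\delta/2$ if the constant in the hypothesis is small enough. The two MSEs then differ by at least $c_3\delta/2$. But $\mse$ has the same expectation under both censuses. Hence $\mathrm{Bias}(\mse)\geq c_3\omega(\Phi)/8$.

(ii) First suppose that the census is known. We use the bias correction of Prasad and Rao (1990) with the estimator of Lemma \ref{est}. Let $\Gamma_\xi(\bpsi)=E_{\bpsi}\{\nabla F_\xi(\bpsi)\nabla F_\xi(\bpsi)'\}$, with $F_\xi$ as in the proof of Theorem \ref{pred}.

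Write $\bar y_{ds}$ as $\bar\bx_{ds}'\bbeta$ plus $(\sigma_u^2+\sigma_e^2/n_d)^{1/2}$ times a standard normal variable. This shows that $\Gamma_\xi$ is uniformly bounded and uniformly Lipschitz on $\Psi^*$. The derivatives of $M_\xi$ of order at most three are uniformly bounded there too. Since $\hat\bpsi$ is independent of $\bar y_{ds}$, Taylor's formula and Lemma \ref{est} give
$$
\EX(\hat\tau_d^E)=\tr(\Gamma_\xi\Sigma)+O(D^{-3/2}),\qquad
E\{M_\xi(\hat\bpsi)\}=M_\xi+\tfrac12\tr(\nabla^2M_\xi\,\Sigma)+O(D^{-3/2}).
$$
The function $\Lambda_\xi=\tr\{(\Gamma_\xi-\frac12\nabla^2M_\xi)\Sigma\}$ has Lipschitz constant $O(D^{-1})$ on $\Psi^*$. So $E\{\Lambda_\xi(\hat\bpsi)\}=\Lambda_\xi(\bpsi)+O(D^{-3/2})$. It follows that
$$
\mse_\xi=M_\xi(\hat\bpsi)+\Lambda_\xi(\hat\bpsi)
$$
estimates $\MSE(\hat\tau_d^E)$ with bias $O(D^{-3/2})$, uniformly in $\xi$ and $\bpsi$.

When only the release is known, use $\mse_{\xi^\circ}$. Its expectation is within $O(D^{-3/2})$ of the MSE that $\hat\tau_d^\circ$ would have under the census $\xi^\circ$. Both $\bbeta$ and $2\bbeta$ lie in $\cB^*$. By (\ref{diff}) and (\ref{tri}), that MSE is therefore within $C\omega^*(\Phi)$ of the MSE under $\xi$. \hfill$\Box$

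\subsection*{PROOF OF COROLLARIES \ref{corpred} AND \ref{cormse}}

Apply Theorem \ref{size} with $\eps=D^{-\kappa}$, for which $m\sim\kappa m_D$. Its conditions on $N_d$ follow from (H1) and (H4). Taking $\kappa>\lambda$ shows that every release with budget $\lambda$ has $\omega\geq D^{-\lambda-o(1)}$. Taking $\kappa<\lambda$, with $\cB^*$ in place of $\cB$, gives a release with this budget and $\omega\leq\omega^*\leq D^{-\lambda+o(1)}$. Substitute these bounds in Theorems \ref{pred} and \ref{mseth}. \hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Acero, W., Molina, I. and Mar\'in, J.M. (2026). Small area estimation of general indicators in off-census years. \emph{Survey Methodology}; arXiv:2510.10812.
\item Altschuler, J.M. and Parrilo, P.A. (2023). Kernel approximation on algebraic varieties. \emph{SIAM J. Appl. Algebra Geom.} 7, 1--28.
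\item Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. \emph{J. Amer. Statist. Assoc.} 83, 28--36.
\item Cox, D., Little, J. and O'Shea, D. (2015). \emph{Ideals, Varieties, and Algorithms}, 4th ed. Springer.
\item DeVore, R., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 469--478.
\item Janz, D., Akhavan, A. and Tsybakov, A.B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.
\item Kaveh, K. and Khovanskii, A.G. (2012). Newton--Okounkov bodies, semigroups of integral points, graded algebras and intersection theory. \emph{Ann. of Math.} 176, 925--978.
\item Kolmogorov, A.N. and Tikhomirov, V.M. (1959). $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.
\item Krennmair, P., W\"urz, N. and Schmid, T. (2022). Analysing opportunity cost of care work using mixed effects random forests under aggregated census data. arXiv:2204.10736.
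\item K\"uhn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity} 27, 489--499.
\item Li, H., Liu, Y. and Zhang, R. (2019). Small area estimation under transformed nested-error regression models. \emph{Statist. Papers} 60, 1397--1418.
\item Mart\'in, N. and Molina, I. (2014). Best prediction under a nested error model with log transformation. arXiv:1404.5465.
\item Molina, I. and Mart\'in, N. (2018). Empirical best prediction under a nested error model with log transformation. \emph{Ann. Statist.} 46, 1961--1993.
\item Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared error of small-area estimators. \emph{J. Amer. Statist. Assoc.} 85, 163--171.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Widom, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations II. \emph{Arch. Rational Mech. Anal.} 17, 215--229.
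\item W\"urz, N., Schmid, T. and Tzavidis, N. (2022). Estimating regional income indicators under transformations and access to limited population auxiliary information. \emph{J. Roy. Statist. Soc. Ser. A} 185, 1679--1706.
\end{list}

\end{document}
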